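\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\LC}{\texttt{LevelConsensus}}

\title{Level-Consensus: Linearly Convergent Distributed Optimization over Directed Graphs when Only the Aggregate Is Convex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the minimization of $f=\sum_{i=1}^n f_i$ on $\R^p$ by $n$ agents that communicate over a directed graph. The Gradient-Consensus algorithm of Khatana, Saraswat, Patel and Salapaka reaches accuracy $2^{-k}$ in $O(k^2)$ communication steps with real-valued messages, provided that every $f_i$ is convex and smooth and that $f$ is strongly convex. We show that $O(k)$ steps with messages of fixed length suffice as soon as $f$ is convex. The $f_i$ may be arbitrary real-valued functions, and $f$ need not be smooth or strongly convex. The constant is polynomial in $p$, and all agents hold exactly the same estimate at every iteration. The algorithm uses private random bits, and we prove that it must. For every fixed graph and every fixed $p\ge2$, the number of steps needed by deterministic algorithms is $\Theta(k^2/\log k)$, and the lower bound holds even for smooth $f_i$. A variant that evaluates only gradients uses the optimal order of gradient computations and $O(k\log k)$ communication steps.
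\end{abstract}

\section{Introduction}\label{sec:intro}

Let $n\ge 2$ agents be the nodes of a directed graph, and let their common task be
\begin{equation}\label{eq:prob}
\minimize_{x\in\R^p}\ f(x)=\sum_{i=1}^n f_i(x),
\end{equation}
where agent $i$ alone has access to $f_i:\R^p\to\R$. We ask how many communication steps are needed for accuracy $2^{-k}$, and under which hypotheses this number is linear in $k$.

Many methods for directed graphs build on the push-sum protocol \cite{kempe,no}. Khatana, Saraswat, Patel and Salapaka \cite{khatana} follow each gradient step with a terminated run of push-sum, which keeps the disagreement between agents below a prescribed tolerance. They assume that every $f_i$ is convex with a Lipschitz gradient. For strongly convex $f$, their Theorem~3.2 gives accuracy $2^{-k}$ after $O(k)$ gradient steps and $O(k^2)$ communication steps. For convex $f$, their Theorem~3.1 gives geometric decrease down to a level $O(\varepsilon_0)$, with ratio $1-O(\varepsilon_0)$.

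Under strong convexity, gradient tracking needs only $O(k)$ steps \cite{nos,pu}. Such methods can be accelerated \cite{song} and quantized \cite{michelusi}. Some of them allow nonconvex $f_i$, as long as $f$ is strongly convex \cite{sun,ye}. Without strong convexity, linear rates come from cutting planes. For two parties in fixed dimension, Tsitsiklis and Luo \cite{tl} used $O(k^2)$ bits. Vempala, Wang and Woodruff \cite[Theorem~1.12]{vww} and Ghadiri et al.\ \cite[Theorem~1.13]{ghadiri} use $O(k)$ bits, for intersections of convex sets and for sums of convex functions respectively. Their cuts come from the data of one agent at a time, so each local set or function must be convex. Finite-time exact averaging \cite{sh} can run a centralized method under convexity of $f$ alone, but it transmits exact real numbers. Rounding these numbers to $O(k)$ digits brings back the $O(k^2)$ cost.

Thus the $O(k)$ bounds known to us for messages of finite length require either strong convexity of $f$ or convexity of every $f_i$. Local convexity fails in natural situations.
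\begin{itemize}
\item[i)] \emph{Masked objectives.} Agents can conceal their costs by adding functions that sum to zero. The aggregate stays convex, while the individual terms need not \cite{gade}.
\item[ii)] \emph{Shift-and-invert methods.} The subproblems that arise in principal component analysis are convex sums of possibly indefinite quadratics; see \cite{ye}.
\end{itemize}

The contributions of this article are the following.
\begin{enumerate}
\item We give a randomized algorithm, \LC, that reaches accuracy $2^{-k}$ in $O(k)$ steps with messages of fixed length, assuming convexity of $f$ only (Theorem~\ref{thm:main}). The agents agree exactly at every iteration. Under the hypotheses of either theorem of \cite{khatana}, it converges R-linearly to the optimal value in the number of \emph{communication} steps, with a ratio that does not depend on $f$ (Corollary~\ref{cor:linear}).
\item We determine the deterministic complexity for $p\ge 2$. It is $\Theta(k^2/\log k)$ (Theorems~\ref{thm:detup} and~\ref{thm:detlow}). Hence no deterministic algorithm with messages of fixed length has a linear rate on this class.
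\item We give a variant that uses no function values. It needs $O(p(k+\log p))$ gradient computations per agent and $O(k\log k)$ steps (Theorem~\ref{thm:grad}).
\end{enumerate}

Several of our tools are borrowed. Sending only the middle digits of a number appears in \cite{moniqua,ghadiri}. Randomized comparison of distributed sums is due to Nisan \cite{nisan}, and Br\^anzei and Nisan \cite{bn} use randomized comparisons in a related one-dimensional search problem. Correcting noisy queries by backtracking goes back to Feige et al.\ \cite{frpu}; see \cite{hr} for equality queries. We remove shared randomness by Newman's sampling argument \cite{newman}, and we round convex bodies by the ellipsoid method \cite{gls}. The lower bound uses a random partition like that in Razborov's proof for set disjointness \cite{razborov}.

Subsection~\ref{sec:def} fixes the notation. Section~\ref{sec:frame} describes the protocols and the algorithm, and Section~\ref{sec:conv} analyzes them. Section~\ref{sec:comp} compares the results with earlier ones, and Section~\ref{sec:concl} concludes. The two lemmas behind the lower bound are proved in the Appendix.

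\subsection{Definitions and Notations}\label{sec:def}

The communication graph is $\mathbf G$, and $\mathbf D$ is a known upper bound on its diameter. The matrix $\mathbf P=[p_{ij}]$ is nonnegative, and for $i\neq j$ we have $p_{ij}>0$ only if $j$ can send to $i$. Agent $j$ knows $n$ and column $j$ of $\mathbf P$. For equal-neighbor weights, this column is determined by its out-degree.

\begin{definition}[Communication Step]
In one communication step, every agent sends one message on each outgoing link. Messages have \emph{fixed length} if their number of bits is bounded independently of the functions and of the accuracy.
\end{definition}

\begin{definition}[Mixing Time]
The mixing time $\tau$ is the least positive integer such that $\|\mathbf P^\tau u\|_1\le\|u\|_1/2$ for all $u\in\R^n$ whose entries sum to zero.
\end{definition}

\begin{definition}[Weak Membership Oracle]
Given a point $u$ and a rational $\gamma>0$, a weak membership oracle for a convex body $C$ correctly asserts one of two statements: $u$ is within distance $\gamma$ of $C$, or the ball of radius $\gamma$ about $u$ is not contained in $C$.
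\end{definition}

We write $\|\cdot\|$ for the Euclidean norm, $\log$ for the logarithm to base $2$, $[m]=\{1,\dots,m\}$ and $a_+=\max\{a,0\}$. The dilation of an ellipsoid $\E$ by a factor $a$ about its center is $a\E$. Local computation is exact and is not counted.

\section{The Guess then Verify Framework}\label{sec:frame}

All agents run identical copies of one centralized procedure. The procedure needs sums of local numbers, such as $\sum_i(f_i(x)-f_i(y))$. Near the optimum, the first $k$ digits of the terms may cancel, and sending them at every iteration costs $k^2$ in total. The agents therefore guess that the leading digits cancel, send a short window of later digits, and verify the guess with a random test.

When a guess is wrong, locating the leading digit of the sum by binary search would cost a factor $\log k$. The procedure avoids this cost by never needing more than the fact that the sum is large.

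\subsection{The \texttt{Count} Protocol}

\begin{assumption}\label{ass:graph}
$\mathbf G$ is strongly connected, and $\mathbf P$ is column stochastic and primitive.
\end{assumption}

This is the network assumption of \cite{khatana}, and it makes $\tau$ finite. In a \emph{count}, each agent $i$ holds a bit $b_i$ and all agents learn $\sum_ib_i$. We implement it by an integer version of push-sum, stopped by max-consensus in the spirit of \cite{yadav,khatana}. For $t=\mathbf D,2\mathbf D,4\mathbf D,\dots$ the agents do the following.
\begin{enumerate}
\item Set $M=32n^3t$, $s_i=Mb_i$ and $w_i=M$.
\item For $t$ steps, each agent $j$ sends $\lfloor p_{ij}s_j\rfloor$ and $\lfloor p_{ij}w_j\rfloor$ to each out-neighbor $i$. It keeps the remainders and adds what it receives.
\item In $\mathbf D$ steps of max-consensus, find the lexicographically largest pair $(w,s)$ among the $(w_i,s_i)$. Let $N$ be the integer nearest to $ns/w$.
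\item In $\mathbf D$ more steps, check whether $|ns_i-Nw_i|<M$ for all $i$. If so, return $N$.
\end{enumerate}

\begin{proposition}\label{prop:count}
Under Assumption~\ref{ass:graph}, all agents return $\sum_ib_i$ simultaneously, within $T=O(\mathbf D+\tau\log n)$ steps. Messages have $O(\log(nT))$ bits.
\end{proposition}

\begin{proof}
Put $N^*=\sum_ib_i$. All $s_i$ and $w_i$ stay nonnegative, with $\sum_is_i=MN^*$ and $\sum_iw_i=nM$. In particular $w\ge M$. If the check succeeds, summing over $i$ gives $nM|N^*-N|<nM$, so $N=N^*$.

The vector $u$ with entries $ns_i-N^*w_i$ starts with sum zero and $\|u\|_1\le n^2M$. Each step replaces $u$ by $\mathbf Pu$ plus a rounding error of $\ell_1$ norm at most $4n^3$. After $t$ steps,
\[
\|u\|_1\le 2^{-\lfloor t/\tau\rfloor}n^2M+M/8 .
\]
This is at most $M/4$ once $t\ge\tau\lceil\log(8n^2)\rceil$. Then $|ns/w-N^*|\le1/4$, so $N=N^*$ and the check succeeds. All transmitted integers are at most $nM$.
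\end{proof}

Applied digit by digit, $b$ counts give the exact sum of $n$ nonnegative $b$-bit integers. All communication in our algorithms consists of counts.

\subsection{The Clipped-Sum Protocol}

In a \emph{clipped query} with a common integer bound $B\ge1$, each agent $i$ holds an integer $z_i$. The correct answer is $Z=\sum_iz_i$ if $|Z|\le B$, and the symbol \textsf{overflow} otherwise.

\begin{theorem}\label{thm:clip}
Consider a deterministic procedure that makes at most $m$ clipped queries with bound $B$, where $z_i$ is determined by the data of agent $i$ and the preceding answers. Suppose that $|Z|\le2^\ell$ after every sequence of answers, correct or not. Let $t\ge\max\{2m,\log\ell\}$ be a positive multiple of $4$. Using private random bits and $O(t\log(nB))$ counts, the agents obtain a common sequence of answers that is entirely correct with probability at least $1-2^{-t}$.
\end{theorem}

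\begin{proof}
\emph{A test for zero.} Suppose agent $i$ holds $v^i\in\mathbb Z^t$, and let $v=\sum_iv^i$. Put $Q=2^{13}n$. Given a common $\theta\in[0,1)^t$, the agents sum the integers $\lfloor Q\,\mathrm{frac}\langle\theta,v^i\rangle\rfloor$. They accept if the sum is congruent modulo $Q$ to one of $0,-1,\dots,-(n-1)$. This takes $O(\log n)$ counts. If $v=0$ they accept. If they accept, then
\begin{equation}\label{eq:near}
\operatorname{dist}(\langle\theta,v\rangle,\mathbb Z)\le2^{-13}.
\end{equation}
For $v\ne0$ and uniform $\theta$, the event \eqref{eq:near} has probability $2^{-12}$.

\emph{The simulation.} Pad the procedure with queries in which all $z_i$ are zero. The agents keep a stack of answers, initially empty. A numerical answer $r$ has discrepancy $n(Z-r)=\sum_i(nz_i-r)$. In each of $t$ rounds, the agents test the vector of all discrepancies on the stack, padded with zeros.
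\begin{itemize}
\item If the test rejects, they remove the top answer.
\item If it accepts, they form the next query. By summing residues they find the $r\in[-B,B]$ congruent to $Z$ modulo $2B+1$, and they test its discrepancy. They push $r$ if this second test accepts, and \textsf{overflow} if it rejects.
\end{itemize}
At the end they return the bottom $m$ answers, filling any missing ones with zeros.

Call a round \emph{faulty} if a test in it accepts a nonzero vector. An \textsf{overflow} is always the correct answer to the query that was formed. So the first wrong answer on the stack, if there is one, has nonzero discrepancy. Let $\Psi$ be the length of the longest correct initial segment of the stack, minus the number of other entries. A round that is not faulty increases $\Psi$ by one, and a faulty round decreases it by at most one. If fewer than $t/4$ rounds are faulty, then $\Psi>t/2\ge m$ at the end, and the output is correct.

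\emph{The random bits.} A \emph{table} assigns a vector $\theta$ to each of the $2t$ possible tests. A \emph{specification} selects $t/4$ tests and, for each, a nonzero integer vector $v$ with entries of absolute value at most $n(2^\ell+B)$. A table \emph{meets} the specification if \eqref{eq:near} holds for all selected tests. A uniformly random table does so with probability $8^{-t}$.

Draw $2^h$ tables independently. By Chernoff's bound, the fraction that meets a given specification exceeds $2\cdot8^{-t}$ with probability at most $\exp(-2^h8^{-t}/3)$. The logarithm of the number of specifications is $O(t^2(\ell+\log(nB)))$. Hence, for some $h=O(t\log(nB))$, there is a list of $2^h$ tables in which every specification is met by a fraction at most $2\cdot8^{-t}$. Fix such a list in advance; it depends only on $n,t,\ell,B$. The agents select a uniform member with $h$ counts, by taking parities of private random bits.

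Now fix the agents' data. Each round has one of three outcomes: removal, pushing a number, or pushing \textsf{overflow}. A sequence of outcomes determines all tested vectors and all faulty rounds. A sequence with at least $t/4$ faulty rounds can occur only if the selected table meets one particular specification. The failure probability is therefore at most $3^t\cdot2\cdot8^{-t}\le2^{-t}$.
\end{proof}

\subsection{The \LC\ Algorithm}

\begin{assumption}\label{ass:f}
The sum $f$ is convex. The agents know a Euclidean ball $\X$ that contains a minimizer $x^*$ of $f$, and a number $\Delta_0>0$ such that $f\le f^*+\Delta_0$ on $\X$, where $f^*=f(x^*)$.
\end{assumption}

Nothing is assumed about the individual $f_i$. Corollary~\ref{cor:linear} dispenses with $\X$ and $\Delta_0$ when $\nabla f$ is Lipschitz. Write
\[
\Lambda(\Delta)=\{x\in\X: f(x)\le f^*+\Delta\}.
\]
The agents maintain a common ellipsoid $\E$ and a common number $\Delta$, with the aim that
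\begin{equation}\label{eq:inv}
\E\subseteq\Lambda(\Delta)\subseteq6p^2\E .
\end{equation}
They rely on the following classical result.

\begin{theorem}[{\cite[Sections 4.3, 4.4 and 4.6]{gls}}]\label{thm:gls}
Let a convex body $C\subset\R^d$ be given by a weak membership oracle, a rational ball contained in $C$, and a rational ball containing $C$. There are deterministic algorithms, running in oracle time polynomial in $d$ and the length of their rational input, that compute:
\begin{enumerate}
\item[(i)] for rational $a\in\R^d$ and $\gamma>0$, a rational point $u$ within distance $\gamma$ of $C$ such that $\langle a,u\rangle\le\min_{v\in C}\langle a,v\rangle+\gamma$;
\item[(ii)] an ellipsoid $\E'$ with $\E'\subseteq C\subseteq2d^2\E'$.
\end{enumerate}
\end{theorem}

\begin{algo}[\LC]\label{alg:main}
\emph{Input:} an integer $k\ge1$. \emph{Initialize:} $\E=\X$ and $\Delta=\Delta_0$. \emph{Repeat $k$ times:}
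\begin{enumerate}
\item Let $y$ be the center of $\E$, and put $F(x)=(f(x)-f(y))/\Delta$. Use affine coordinates in which $y=0$ and $\E$ is the unit ball.
\item By Theorem~\ref{thm:gls}(i), find $(x_0,t_0)$ in $C_1=\{(x,t):x\in\X,\ F(x)\le t\le3\}$ with $t_0\le F(x^*)+1/4$.
\item Apply Theorem~\ref{thm:gls}(ii) to $C_2=\{x\in\X:F(x)\le t_0+1/4\}$, obtaining $\E'$.
\item Set $\E\leftarrow\E'$ and $\Delta\leftarrow\Delta/2$.
\end{enumerate}
\emph{Output:} the center $x(k)$ of $\E$.
\end{algo}

The membership oracles are answered through \emph{value queries} of a fixed precision $\xi$. A value query names a point $x\in\X$. Its answer is a multiple of $\xi$ in $[-2,5]$, and the answer is \emph{admissible} if it is within $2\xi$ of $\min\{F(x),4\}$.

\section{Convergence Analysis for \LC}\label{sec:conv}

We first show that the number and the precision of the value queries in an iteration do not depend on $k$. We then answer these queries with and without randomization. Assumption~\ref{ass:graph} holds throughout.

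\subsection{Supporting Lemmas}

By convexity,
\begin{equation}\label{eq:homo}
\Lambda(a\Delta)-x^*\subseteq a\,(\Lambda(\Delta)-x^*)\qquad\text{for all }a\ge1 .
\end{equation}

\begin{lemma}\label{lem:halve}
Let Assumption~\ref{ass:f} hold. There is an integer $q\le(2p)^{O(1)}$, depending only on $p$, with the following property. One iteration of Algorithm~\ref{alg:main} can be carried out deterministically with at most $q$ value queries of precision $\xi=2^{-q}$. If \eqref{eq:inv} holds before the iteration and all answers are admissible, then \eqref{eq:inv} holds after it.
\end{lemma}

\begin{proof}
By \eqref{eq:inv}, we have $F\ge-1$ everywhere and $F\le1$ on the unit ball. So $C_1$ contains the unit ball about $(0,2)$. Also $C_1\subseteq\Lambda(4\Delta)\times[-1,3]$, and by \eqref{eq:homo} the set $\Lambda(4\Delta)$ lies in the ball of radius $42p^2$.

Apply Theorem~\ref{thm:gls}(i) to the last coordinate with $\gamma=1/16$, obtaining $u$. Put $(x_0,t_0)=(u+\gamma(0,2))/(1+\gamma)$. This is a convex combination of a point of $C_1$ and a point of the unit ball about $(0,2)$, so it lies in $C_1$. Moreover,
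\[
t_0\le\frac{F(x^*)+3\gamma}{1+\gamma}\le F(x^*)+4\gamma=F(x^*)+\frac14 .
\]
It follows that $\Lambda(\Delta/4)\subseteq C_2\subseteq\Lambda(\Delta/2)$. In particular $C_2$ lies in the ball of radius $6p^2$. On the ball of radius $1/16$ about $\frac{15}{16}x_0$, convexity gives $F\le\frac{15}{16}t_0+\frac1{16}\le t_0+\frac18$. So this ball lies in $C_2$, and Theorem~\ref{thm:gls}(ii) applies. Since $x^*\in C_2\subseteq 2p^2\E'$, \eqref{eq:homo} gives
\[
\E'\subseteq\Lambda(\Delta/2)\subseteq x^*+2(C_2-x^*)\subseteq6p^2\E' .
\]

Both calls to Theorem~\ref{thm:gls} have inputs of length polynomial in $p$. They therefore make $(2p)^{O(1)}$ membership queries, with tolerances at least $2^{-(2p)^{O(1)}}$. It remains to answer these.

A point is rejected at once if it is outside the known outer ball, or if it violates one of the explicit constraints $x\in\X$ and $t\le3$. Otherwise the question is whether $F(x)\le\lambda$, where $\lambda=t$ for $C_1$ and $\lambda=t_0+1/4$ for $C_2$. In both cases $\lambda\le3$. Make a value query at $x$. If the answer exceeds $\lambda+2\xi$, the point is outside the body. If not, then $F(x)\le\lambda+4\xi$, provided $\xi\le1/32$. At the center of the inner ball we have $F-\lambda\le-1/8$. So moving the point a fraction $32\xi$ of the way to that center brings it into the body. Its distance from the body is thus $O(p^2\xi)$, which is below every requested tolerance for a suitable $q$.
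\end{proof}

We also define the iteration for arbitrary answers. If it exceeds the running time guaranteed above, fails to return an ellipsoid, or returns one whose center is outside $\X$, we leave $\E$ unchanged and halve $\Delta$. Then all centers and all query points lie in $\X$, whatever the answers are.

\begin{lemma}\label{lem:window}
Let agent $i$ hold $s_i\in\R$, and let $S=\sum_is_i$ lie in a known interval of length $W$. For $0<\zeta\le W$, the agents can compute $S$ within $\zeta$ deterministically, using $O(\log(nW/\zeta))$ counts.
\end{lemma}

\begin{proof}
Put $z_i=\lfloor ns_i/\zeta\rfloor$ and $Z=\sum_iz_i$. Then $S-\zeta<\zeta Z/n\le S$. So $Z$ lies in a known set of $Q=O(nW/\zeta)$ consecutive integers. It is determined by the sum of the residues of the $z_i$ modulo $Q$.
\end{proof}

The next lemma shows that for nonnegative sums, the cancelling digits can be checked once for a whole batch.

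\begin{lemma}\label{lem:batch}
Let $S_1,\dots,S_N$ be sums of local real numbers, all known to lie in $[0,W]$ with $W\ge1$. For $0<\zeta\le1$, the agents can compute every $\min\{S_j,6\}$ within $\zeta$ deterministically, using
\[
O\big(\log n\,\log(2NW)+N^2\log(nN/\zeta)\big)
\]
counts.
\end{lemma}

\begin{proof}
Maintain a set $U\subseteq[N]$ and a bound $H\ge S_U:=\sum_{j\in U}S_j$, starting from $U=[N]$ and $H=NW$. Note that $S_U$ is itself a sum of local numbers. While $H>48N$, estimate $S_U$ within $H/8$ by Lemma~\ref{lem:window}.
\begin{itemize}
\item If the estimate is at most $3H/8$, then $S_U\le H/2$. Halve $H$.
\item Otherwise $S_U>H/4$. Each $S_j$ with $j\in U$ lies in $[0,H]$; estimate it within $H/(16N)$. The index with the largest estimate has $S_j\ge H/(8N)>6$. Record the value $6$ for it and remove it from $U$.
\end{itemize}
There are at most $\log(2NW)$ halvings, each costing $O(\log n)$ counts. There are at most $N$ removals, each costing $O(N\log(nN))$ counts. At the end the remaining sums lie in $[0,48N]$, and Lemma~\ref{lem:window} applies to each.
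\end{proof}

\subsection{Convergence Analysis with Randomization}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:graph} and~\ref{ass:f} hold, and let $k\ge1$. With private random bits, Algorithm~\ref{alg:main} can be run in at most
\[
(2p)^{O(1)}\,(\mathbf D+\tau\log n)\,\log n\cdot k
\]
communication steps, with messages of $O(\log(n\tau\mathbf D))$ bits. All agents obtain the same iterates, and with probability at least $1-2^{-k}$,
\[
f(x(k))-f^*\le2^{-k}\Delta_0 .
\]
\end{theorem}

\begin{proof}
We answer a value query at $x$ by one clipped query, with
\[
z_i=\Big\lfloor\frac{n\,(f_i(x)-f_i(y))}{\xi\Delta}\Big\rfloor,\qquad B=\frac{4n}{\xi}.
\]
Then $F(x)-\xi<\xi Z/n\le F(x)$. On \textsf{overflow} we answer $4$. Otherwise we answer the multiple of $\xi$ in $[-2,5]$ nearest to $\xi Z/n$.

Under \eqref{eq:inv} we have $F(x)\ge-1$, so $Z\ge-B$. Thus \textsf{overflow} implies $F(x)>4$. Without \textsf{overflow}, $\xi Z/n$ is at most $4$ and hence within $\xi$ of $\min\{F(x),4\}$. In both cases a correct answer to the clipped query gives an admissible answer to the value query.

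The algorithm makes at most $kq$ clipped queries. Whatever the earlier answers were, $x,y\in\X$ and $\Delta\ge2^{-k}\Delta_0$. Hence $|Z|\le n2^{k+q}+n$, and we may take $\ell=O(k+q+\log n)$. Apply Theorem~\ref{thm:clip} with the least allowed $t$ for $m=kq$. Then $t\ge k$ and $t=O(kq+\log\log(2n))$.

If $\log\ell\le2kq$, this uses $O(kq(q+\log n))$ counts. If $\log\ell>2kq$, take instead the least multiple $t$ of $4$ with $t\ge2kq$. In the proof of Theorem~\ref{thm:clip}, the condition $t\ge\log\ell$ serves only to bound $h=O(t+\log(\ell+\log(nB)))$. For the present $\ell$ this is $O(t\log(nB))$ in any case, so the number of counts is again $O(kq(q+\log n))$. Proposition~\ref{prop:count} converts counts into steps.

With probability at least $1-2^{-k}$ all answers are correct. Initially \eqref{eq:inv} holds because $\Lambda(\Delta_0)=\X$. By Lemma~\ref{lem:halve} it holds at the end, so $x(k)\in\E\subseteq\Lambda(2^{-k}\Delta_0)$.
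\end{proof}

\begin{corollary}\label{cor:linear}
Let Assumption~\ref{ass:graph} hold. There are a randomized algorithm with messages of fixed length and a number $\mu\in(0,1)$, both depending only on $p$ and the network, with the following property. After each step $t$, all agents hold the same estimate $x_t$. If $f$ is convex, has a Lipschitz gradient and has a minimizer, then almost surely
\[
f(x_t)-f^*\le\mu^t\qquad\text{for all large }t .
\]
If $f$ is also $\sigma$-strongly convex, then $\|x_t-x^*\|\le\sqrt{2/\sigma}\,\mu^{t/2}$ for these $t$.
\end{corollary}

\begin{proof}
Run the algorithm of Theorem~\ref{thm:main} for $k=1,2,4,\dots$. In run $k$, take for $\X$ the ball of radius $2^{k/8}$ about the origin, and take $\Delta_0=2^{k/2}$. Let $x_t$ be the output of the last completed run, or $0$ if there is none.

On this ball $f-f^*=O(2^{k/4})$, so Assumption~\ref{ass:f} holds for all large $k$. By the Borel--Cantelli lemma, almost surely all but finitely many runs have error at most $2^{-k/2}$. Run $k$ takes at most $Ak$ steps, where $A$ depends only on $p$ and the network. So the last run completed by a step $t\ge A$ has $k\ge t/(4A)$. Take $\mu=2^{-1/(8A)}$. The last claim follows from $f(x)-f^*\ge\frac\sigma2\|x-x^*\|^2$.
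\end{proof}

\begin{remark}
The hypotheses of Theorems~3.1 and~3.2 of \cite{khatana} imply those of the corollary. The order $k$ in Theorem~\ref{thm:main} cannot be lowered, since randomized protocols need $\Omega(k)$ bits even for convex quadratic $f_i$ \cite{ak}.
\end{remark}

\subsection{Convergence Analysis with Gradients Only}

When gradient computations are the main expense, it pays to locate the leading digit of each sum, in the manner of \cite{nisan}, and to use the center-of-gravity method. We need two facts. Let $C\subset\R^p$ be a convex body whose uniform distribution has mean $c$ and covariance $\Sigma^2$, with $\Sigma$ positive definite.
\begin{itemize}
\item[(F1)] The body $\Sigma^{-1}(C-c)$ contains the unit ball and lies in the ball of radius $p+1$ \cite[Theorem~4.1]{kls}.
\item[(F2)] For a unit vector $a$, the set $\{x\in C:\langle a,\Sigma^{-1}(x-c)\rangle\le1/4\}$ has volume at most $\frac89\vol C$.
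\end{itemize}
For (F2), a halfspace through $c$ holds at most a fraction $1-1/e$ of the volume \cite{grunbaum}. A log-concave density on $\R$ with variance one is at most $1$ \cite[Lemma~5.5]{lv}. Finally, $1-1/e+1/4<8/9$.

\begin{theorem}\label{thm:grad}
Let Assumptions~\ref{ass:graph} and~\ref{ass:f} hold, let the $f_i$ be differentiable, and let $0<\beta<1$. Put $K=\lceil6p(k+\log(12p+12))\rceil+1$. There is a randomized algorithm that uses no function values, at most $K$ gradient computations per agent, and $O(pK\log n\,\log(nK/\beta))$ counts. It returns a common point $x$ that satisfies $f(x)-f^*\le2^{-k}\Delta_0$ with probability at least $1-\beta$.
\end{theorem}

\begin{proof}
Put $\eta=2^{-k}\Delta_0/(3p+3)$ and start with $C=\X$. In each iteration, let $c$ and $\Sigma$ be as above, and let $g=\sum_i\Sigma\nabla f_i(c)$. By (F1) and convexity, $\|g\|\le\Delta_0$. The agents compute a common $\hat g$ with
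\begin{equation}\label{eq:ghat}
\|\hat g-g\|\le\frac{\max\{\|g\|,\eta\}}{32(p+1)} .
\end{equation}
If $\|\hat g\|\le2\eta$, or if this is iteration $K$, they return $c$. Otherwise they replace $C$ by
\[
\{x\in C:\langle\hat g,\Sigma^{-1}(x-c)\rangle\le\|\hat g\|/4\}.
\]

Assume that \eqref{eq:ghat} always holds. We show by induction that $\Lambda(\eta/4)\subseteq C$. When a cut is made, \eqref{eq:ghat} gives $\eta<\|g\|\le2\|\hat g\|$. For $x\in\Lambda(\eta/4)$, convexity and (F1) then give
\[
\langle\hat g,\Sigma^{-1}(x-c)\rangle\le f(x)-f(c)+\frac{\|g\|}{32}\le\frac\eta4+\frac{\|\hat g\|}{16}\le\frac{\|\hat g\|}4 ,
\]
so $x$ survives the cut. By \eqref{eq:homo} and (F2), the number $J$ of cuts satisfies $(8/9)^J\ge(\eta/(4\Delta_0))^p$. Hence $J<K-1$, and the algorithm stops with $\|\hat g\|\le2\eta$. At that point $\|g\|\le3\eta$. Since $x^*\in C$, we get $f(c)-f^*\le(p+1)\|g\|\le2^{-k}\Delta_0$.

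To achieve \eqref{eq:ghat}, consider one coordinate $S=\sum_is_i$ of $g$. For an integer $e\ge0$, make the clipped query with $z_i=\lfloor3ns_i/(2^e\eta)\rfloor$ and $B=2n$. A numerical answer implies $|S|\le2^e\eta$, and \textsf{overflow} implies $|S|\ge2^e\eta/3$. There is no \textsf{overflow} at $e=\lceil\log(3n\Delta_0/\eta)\rceil$.

Binary search with $O(\log(nK))$ queries therefore finds an $e$ without \textsf{overflow} such that either $e=0$ or $e-1$ gives \textsf{overflow}. For this $e$,
\[
|S|\le2^e\eta\le6\max\{|S|,\eta\}.
\]
Run the search by Theorem~\ref{thm:clip}, with $t=O(\log(nK/\beta))$ and failure probability at most $\beta/(pK)$. Lemma~\ref{lem:window} then gives $S$ within $2^e\eta/(192(p+1)\sqrt p)$, using $O(\log(np))$ further counts. Doing this for each coordinate yields \eqref{eq:ghat}. A union bound over the at most $pK$ searches finishes the proof.
\end{proof}

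\begin{remark}
The proof uses only that the local vectors sum to a subgradient of $f$. For small errors, the order $pk$ of subgradient computations is optimal for general convex functions, already for a single agent \cite{ny}. For fixed $p$, $\beta$ and network, $K$ gradient computations come with $O(K\log K)$ communication steps. This is the budget of \cite[Theorem~3.1]{khatana}, and the error now decreases geometrically to zero.
\end{remark}

\subsection{Convergence Analysis without Randomization}

In this subsection the network, the dimension and the ball $\X$ are fixed, and constants may depend on them.

\begin{theorem}\label{thm:detup}
Under Assumptions~\ref{ass:graph} and~\ref{ass:f}, Algorithm~\ref{alg:main} can be run deterministically in $O(k^2/\log k)$ communication steps with messages of fixed length. Its output satisfies $f(x(k))-f^*\le2^{-k}\Delta_0$.
\end{theorem}

\begin{proof}
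We process $r$ iterations at a time. Suppose \eqref{eq:inv} holds, with center $y$ and gap $\Delta$. Each value query has at most $8/\xi$ possible answers. So, over all sequences of answers, the next $r$ iterations involve $N\le2^{O(rq^2)}$ query points and centers. These points lie in $\X$, and every agent can list them. For large $k$, choose $r=\Theta(\log k)$ such that $N\le k^{1/3}$.

For each listed point $x$, the number
\[
S_x=1+\frac{f(x)-f(y)}{\Delta}=\sum_{i=1}^n\Big(\frac1n+\frac{f_i(x)-f_i(y)}{\Delta}\Big)
\]
lies in $[0,2^k+1]$, by \eqref{eq:inv} and Assumption~\ref{ass:f}. Lemma~\ref{lem:batch} gives all values $\min\{S_x,6\}$ within $2^{-r-1}\xi$, using $O(k)$ counts.

The agents now perform the $r$ iterations without communicating. Suppose \eqref{eq:inv} still holds after $j<r$ of them, with center $y'$ and gap $2^{-j}\Delta$. Then $0\le S_{y'}\le2$, so the current function $F$ satisfies
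\[
\min\{F(x),4\}=\min\big\{2^j(\min\{S_x,6\}-S_{y'}),\,4\big\}.
\]
The right side is known within $\xi$, and rounding it gives an admissible answer. By Lemma~\ref{lem:halve}, \eqref{eq:inv} persists. There are $\lceil k/r\rceil$ batches, each costing $O(k)$ counts.
\end{proof}

\begin{theorem}\label{thm:detlow}
Let $p\ge2$ and $\Delta_0=1$. Consider a deterministic algorithm with messages of fixed length in which a designated agent outputs $x$ with $f(x)-f^*\le2^{-k}$ whenever Assumption~\ref{ass:f} holds. It needs $\Omega(k^2/\log k)$ communication steps in the worst case. This remains true if every $f_i$ is promised to have a $1$-Lipschitz gradient and each agent knows its own function completely.
\end{theorem}

\begin{proof}
After a translation and a scaling, which affect only constants, $\X$ is the ball of radius $5$ about the origin. Our functions depend on the first two coordinates only.

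The Appendix defines a two-party problem with parameters $c\ge10$ and $d\ge1$. A valid pair of inputs $(\alpha,\beta)$ determines a leaf of a $Y$-ary tree of depth $d$, where $Y=O(c^2)$. By Lemma~\ref{lem:tree}, a deterministic protocol whose transcript determines this leaf needs $cd$ bits.

Lemma~\ref{lem:embed} provides functions $h_\alpha$ and $h'_\beta$. For valid pairs their sum is convex, has a minimizer in $\X$, and reveals the leaf through any point with error below $\delta^d$. Give $h_\alpha/\Gamma$ to agent $1$, give $h'_\beta/\Gamma$ to agent $2$, and give the zero function to the others. By the same lemma, some $\Gamma=2^{O(c+d\log c)}$ makes the gradients $1$-Lipschitz and ensures $f\le f^*+1$ on $\X$. Also $\delta^{-d}=2^{O(d\log c)}$.

Take $d=\lfloor c/\log c\rfloor$. Then $\Gamma/\delta^d=2^{O(c)}$, so for large $k$ we can choose $c=\Theta(k)$ with $2^{-k}<\delta^d/\Gamma$. Let Alice simulate agent $1$, and let Bob simulate all other agents. Each communication step costs them $O(1)$ bits. At the end, the party holding the output announces the leaf with $d\lceil\log Y\rceil=O(k)$ bits. The number of steps is therefore $\Omega(cd-O(k))=\Omega(k^2/\log k)$.
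\end{proof}

\begin{remark}
Theorem~\ref{thm:detlow} places no restriction on the content of messages or on local computation. After $t$ steps, the best worst-case error is thus $2^{-\Theta(\sqrt{t\log t})}$ for deterministic algorithms and $2^{-\Theta(t)}$ for randomized ones.
\end{remark}

\section{Comparison with Existing Results}\label{sec:comp}

Table~\ref{tab:comp} lists the communication needed for accuracy $2^{-k}$ when all other parameters are fixed.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Result & Each $f_i$ & Sum $f$ & Messages & Communication\\
\midrule
\cite[Theorem 3.2]{khatana} & convex, smooth & strongly convex & real & $O(k^2)$\\
\cite{sun,ye} & smooth & strongly convex & real & $O(k)$\\
\cite[Theorem 1.13]{ghadiri} & convex, Lipschitz & convex & bits (blackboard) & $O(k)$\\
Theorem~\ref{thm:main} (randomized) & arbitrary & convex & fixed length & $\Theta(k)$\\
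Theorems~\ref{thm:detup}, \ref{thm:detlow} (deterministic) & arbitrary & convex & fixed length & $\Theta(k^2/\log k)$\\
\bottomrule
\end{tabular}
\caption{Dependence on the accuracy. The deterministic lower bound requires $p\ge2$.}
\label{tab:comp}
\end{table}

The gain lies in the hypotheses and in the dependence on the accuracy. The condition number is replaced by a polynomial in $p$, which we have not optimized. For smooth, well-conditioned problems in high dimension, accelerated methods \cite{song,ye} have better constants. Unlike the algorithm of \cite{khatana}, ours use the exact value of $n$, and Algorithm~\ref{alg:main} uses function values. The bounds also ignore local work, which includes finding the list of tables in Theorem~\ref{thm:clip} and the centroids in Theorem~\ref{thm:grad}. We report no numerical experiments.

\section{Conclusion}\label{sec:concl}

Convexity of the aggregate is enough for linear convergence per communication step on a strongly connected directed graph, with messages of fixed length and exact agreement. Randomization is essential at this level of generality: accuracy $2^{-k}$ costs $\Theta(k)$ steps with it and, for $p\ge2$, $\Theta(k^2/\log k)$ steps without it. We do not know whether a single algorithm can combine the $O(k)$ steps of Theorem~\ref{thm:main} with the gradient count of Theorem~\ref{thm:grad}.

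\section{Appendix}

\subsection{A Two-Party Search Problem}

Fix an integer $c\ge10$, and put
\[
M=2^{c+7},\qquad s=2000c,\qquad r=1000s^2,\qquad Y=2r-1 .
\]
Define finite sets of inputs by
\[
\Omega_0=\{*\},\qquad\Omega_{d+1}=\{0,\dots,M-1\}^Y\times([Y]\times\Omega_d)^s .
\]
An input in $\Omega_{d+1}$ thus consists of a vector and a list of $s$ items. Each item is a label together with a sub-input. The input is \emph{proper} if its $s$ labels are distinct.

The pair $(*,*)$ is \emph{valid}, and its \emph{leaf} is the empty word. A pair $((a,L),(b,L'))$ of proper inputs in $\Omega_{d+1}$ is valid, with leaf $yv$, if:
\begin{itemize}
\item $y$ is the only label common to $L$ and $L'$;
\item $a_y>b_y$, and $a_{y'}=b_{y'}$ for all $y'\ne y$;
\item the two sub-inputs with label $y$ form a valid pair with leaf $v$.
\end{itemize}

A deterministic protocol is a binary tree. At each inner node, one party sends a bit that depends on its own input. The pairs of inputs that reach a given node form a product set. We extend protocols arbitrarily to all inputs.

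\begin{lemma}\label{lem:tree}
Let $\mathcal A,\mathcal B\subseteq\Omega_d$ each have density at least $0.9$. Suppose the transcript of a deterministic protocol determines the leaf of every valid pair in $\mathcal A\times\mathcal B$. Then some valid pair in $\mathcal A\times\mathcal B$ has a transcript of at least $cd$ bits.
\end{lemma}

\begin{proof}
The case $d=0$ is trivial. Assume the claim for $d$, and let $\mathcal A,\mathcal B\subseteq\Omega_{d+1}$.

\emph{An experiment.} Choose a uniformly random partition $[Y]=U\cup V\cup\{y\}$ with $|U|=|V|=r-1$. Draw the items of $L$ independently and uniformly from $(U\cup\{y\})\times\Omega_d$, and those of $L'$ from $(V\cup\{y\})\times\Omega_d$. Draw a uniform vector $a$. Run the protocol on $((a,L),(a,L'))$ for $c$ bits, or until it ends. Let $\pi$ be the node reached; it has at most $2^c$ possible values. Let $\mathcal A_\pi$ and $\mathcal B_\pi$ be the sets of proper inputs in $\mathcal A$ and $\mathcal B$ that are consistent with $\pi$.

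Let $\mathcal A'(a)$ be the set of $\alpha\in\Omega_d$ such that the item $(y,\alpha)$ occurs in some list $\tilde L$ that has all its labels in $U\cup\{y\}$ and satisfies $(a,\tilde L)\in\mathcal A_\pi$. Define $\mathcal B'(a)$ in the same way from $V$ and $\mathcal B_\pi$.

\emph{Claim.} Each of $\mathcal A'(a)$ and $\mathcal B'(a)$ has density below $0.9$ with probability at most $0.13$. With probability at most $0.01$, the protocol ends at $\pi$ and announces a leaf beginning with $y$.

To prove the claim, draw the labels of $L'$ from $V$ only. This changes the experiment by at most $s/r$ in total variation. In the modified experiment, given $U'=U\cup\{y\}$, the label $y$ is uniform in $U'$ and independent of $(a,L,L',\pi)$. This proves the second assertion, because $(1+s)/r\le0.01$.

The input $(a,L)$ is improper with probability at most $s^2/r$, and the same holds for a uniform element of $\Omega_{d+1}$. Conditioned on being proper, both are uniform among the proper inputs, by symmetry of the labels. So $(a,L)$ is a proper member of $\mathcal A$ with probability at least $0.9-2s^2/r$.

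Condition on $U'$, $a$ and $L'$. The node $\pi$ divides the lists $L\in(U'\times\Omega_d)^s$ that give proper members of $\mathcal A$ into at most $2^c$ classes. The probability that $L$ falls into a class of density below $2^{-2c}$ is at most $2^{-c}$. Consider any other class, and let $J$ be the set of items that occur in its lists. The class is contained in $J^s$. So $J$ has density at least $2^{-2c/s}\ge1-2c/s$ in $U'\times\Omega_d$. By Markov's inequality, at most a fraction $20c/s$ of the labels in $U'$ occur in $J$ with fewer than $0.9|\Omega_d|$ sub-inputs. The total probability of failure is at most
\[
0.1+\frac{2s^2}{r}+2^{-c}+\frac{20c}{s}+\frac sr\le0.13 .
\]
The argument for $\mathcal B'(a)$ is symmetric. This proves the claim.

\emph{A second vector.} Return to the original experiment. Condition on the partition, the two lists, $\pi$, and all coordinates of $a$ except $a_y$. Draw $b_y$ independently from the conditional law of $a_y$, and let $b$ agree with $a$ elsewhere. Then $a$ and $b$ are exchangeable, and both lead to $\pi$. The $M$ values of $a_y$ fall into at most $2^c$ classes according to $\pi$, so $\Pr(a_y=b_y)\le2^c/M$. Hence $\Pr(a_y>b_y)\ge0.49$.

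Since $0.49>2\cdot0.13+0.01$, we can fix an outcome with three properties: $a_y>b_y$; both $\mathcal A'(a)$ and $\mathcal B'(b)$ have density at least $0.9$; and the protocol does not end at $\pi$ with a leaf beginning with $y$.

\emph{Induction.} Lift each $\alpha\in\mathcal A'(a)$ to an input in $\mathcal A_\pi$ that witnesses its membership. Lift each $\beta\in\mathcal B'(b)$ to $\mathcal B_\pi$ in the same way. Every lifted pair reaches $\pi$. If $(\alpha,\beta)$ is valid with leaf $v$, its lift is valid with leaf $yv$, because $U$ and $V$ are disjoint. So the part of the protocol below $\pi$ solves the problem on $\mathcal A'(a)\times\mathcal B'(b)$.

By induction, some valid lifted pair uses at least $cd$ bits after $\pi$. Its leaf begins with $y$, so the protocol does not end at $\pi$. Therefore $\pi$ has depth $c$, and this pair uses at least $c(d+1)$ bits.
\end{proof}

\subsection{Realization by Functions on the Plane}

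\begin{lemma}\label{lem:embed}
Let $d\ge1$. There are a number $\delta\ge Y^{-O(1)}$ and functions $h_\alpha,h'_\beta:\R^2\to\R$, for $\alpha,\beta\in\Omega_d$, with the following properties.
\begin{enumerate}
\item[(i)] The Lipschitz constants of their gradients, and their absolute values on the disk of radius $5$, are at most $MY^{O(d)}$.
\item[(ii)] For every valid pair, $h=h_\alpha+h'_\beta$ is convex and attains its minimum value $0$ in that disk.
\item[(iii)] There are pairwise disjoint sets $I_\ell$, $\ell\in[Y]^d$, such that $\{h<\delta^d\}\subseteq I_\ell$ for every valid pair with leaf $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
The nodes of the tree are the words over $[Y]$ of length at most $d$.

\emph{Weights.} Let $|v|<d$. Starting from $\alpha$, follow the letters of $v$ as labels through successive sub-inputs, using the first occurrence of a repeated label. If all labels are found and the input reached has vector $a$, put $A_{vy}=a_y$ for each $y$. If a label is missing, put $A_{vy}=M$. Define $B_{vy}$ from $\beta$ in the same way, except that a missing label gives $B_{vy}=0$.

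Let $(\alpha,\beta)$ be valid with leaf $\ell=y_1\cdots y_d$. Write $v_j=y_1\cdots y_j$ and $w_u=A_u-B_u$. Then $w_{v_j}\ge1$ for $1\le j\le d$, and $w_u=0$ for the siblings $u$ of these nodes. If $v$ is not a prefix of $\ell$, the first letter at which it leaves $\ell$ is missing for at least one party. Hence $w_{vy}\ge0$ for all $y$.

\emph{Coordinates.} Put $\rho=1/(4000Y^2)$. Each node $v$ has affine coordinates $(x_v,z_v)$ on the plane. The root has the standard ones, and
\begin{equation}\label{eq:coord}
x_v=\frac yY+\rho\,x_{vy},\qquad z_v=\frac{y^2}{Y^2}+\frac{2y}{Y}\rho\,x_{vy}+\rho^2z_{vy}.
\end{equation}
These changes of coordinates preserve the parabola $z=x^2$. Let $\omega_\ell$ be the point with $x_\ell=z_\ell=0$. At this point $z_v=x_v^2$ for every $v$, and
\begin{equation}\label{eq:pos}
0\le x_v\le2\ \text{ if $v$ is a prefix of $\ell$},\qquad |x_v|\ge2000Y\ \text{ otherwise}.
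\end{equation}
Indeed, at the first node off the path we have $|x_v|\ge(1/Y-2\rho)/\rho\ge2000Y$, and $|x_v|$ only grows further down.

Let $I_v=\R^2$ for the root, and define the open boxes
\[
I_{vy}=\Big\{\big|x_v-\tfrac yY\big|<\tfrac1{4Y},\ |z_v|<10\Big\},\qquad
O_{vy}=\Big\{\big|x_v-\tfrac yY\big|<\tfrac1{2Y},\ |z_v|<20\Big\}.
\]
The boxes $O_{vy}$ of siblings are disjoint, and \eqref{eq:coord} gives $I_{vy}\subset O_{vy}\subset I_v$. So boxes of distinct nodes of equal depth are disjoint.

\emph{Convex terms.} Define the nonnegative convex functions
\[
\varphi_{vy}=\sum_{\varsigma=\pm1}\ \sum_{i=1,2}\Big(\varsigma\big(x_v-\tfrac yY\big)-\frac{z_v+30}{400\,iY}\Big)_+^2 .
\]
They have two properties.
\begin{itemize}
\item[(a)] $\varphi_{vy}(\omega_\ell)=0$ if $vy$ is a prefix of $\ell$, or if $v$ is not. In the first case, $|x_v-y/Y|\le2\rho\le30/(800Y)$ and $z_v\ge0$. In the second, \eqref{eq:pos} gives $|x_v|+1\le z_v/(800Y)$.
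\item[(b)] Where $|z_v|\le20$ and $|x_v-y/Y|\ge1/(4Y)$, we have $\varphi_{vy}\ge1/(64Y^2)$, and the Hessian in the coordinates of $v$ is at least $\rho^2$ times the identity. Indeed, for one sign $\varsigma$ both arguments are at least $1/(8Y)$. Their gradients have squared norms at most $2$ and determinant $\pm1/(800Y)$. So the least eigenvalue is at least $\frac12(800Y)^{-2}\ge\rho^2$.
\end{itemize}

\emph{Localized terms.} Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and has support in $(-2,2)$. Put $\chi_v=1$ for the root and $\chi_{vy}=\chi(4Y(x_v-y/Y))\,\chi(z_v/10)$. Define
\[
g_v=\chi_v\cdot\big(\|(x_v,z_v)\|-5\big)_+^2\ \ge0 .
\]
The function $g_v$ is convex on $I_v$ and, except at the root, is supported in $O_v$. At points of $I_v$ with $|z_v|\ge10$, its Hessian in the coordinates of $v$ is at least the identity.

On $O_{vy}$, the map $(x_v,z_v)\mapsto(x_{vy},z_{vy})$ has values and derivative of size $O(\rho^{-2})$. The first two derivatives of $\chi_{vy}$ are $O(\rho^{-1})$. So $g_{vy}$ has Hessian $O(\rho^{-5})$ in the coordinates of $v$. Moving up one more level multiplies this bound by $O(\rho^{-4})$. Hence there is an absolute constant $C_0\ge1$ such that, for $u$ lying $i\ge1$ levels below $v$, the Hessian of $g_u$ in the coordinates of $v$ has norm at most $(C_0\rho^{-5})^i$ almost everywhere.

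Set $\delta=\rho^7/(2C_0)$ and
\[
h_\alpha=\sum_{|v|\le d}\delta^{|v|}g_v+\sum_{1\le|u|\le d}A_u\varphi_u,\qquad
h'_\beta=-\sum_{1\le|u|\le d}B_u\varphi_u .
\]
There are $Y^{O(d)}$ terms, and all changes of coordinates have coefficients of size $Y^{O(d)}$. This proves (i). For a valid pair,
\[
h=\sum_v\delta^{|v|}g_v+\sum_uw_u\varphi_u ,
\]
and every term is nonnegative.

\emph{Convexity.} Since $\nabla h$ is Lipschitz, it suffices to show that the Hessian is positive semidefinite at almost every point $\omega$. Let $j$ be the largest index with $\omega\in I_{v_j}$, and work in the coordinates of $v=v_j$.

Near $\omega$, the terms $g_{v_0},\dots,g_{v_j}$ and all terms $w_u\varphi_u$ are convex. Every other $g_u$ vanishes near $\omega$ unless $u$ is a proper descendant of $v$. At most one such descendant contributes at each depth. Their total Hessian has norm at most
\[
\delta^j\sum_{i\ge1}(\delta C_0\rho^{-5})^i\le\delta^j\rho^2 .
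\]
If any of them contributes, then $j<d$ and $|z_v|<20$. Since $\omega\notin I_{v_{j+1}}$, there are two cases. If $|z_v|\ge10$, then $\delta^jg_v$ contributes at least $\delta^j$ times the identity. If $|x_v-y_{j+1}/Y|\ge1/(4Y)$, then $w_{v_{j+1}}\varphi_{v_{j+1}}$ contributes at least $\rho^2$ times the identity, by (b). In both cases the Hessian of $h$ is positive semidefinite.

\emph{The minimum.} At $\omega_\ell$, every $w_u\varphi_u$ vanishes, by (a) and because siblings of path nodes have weight zero. By \eqref{eq:pos}, $\|(x_{v_j},z_{v_j})\|\le\sqrt{20}<5$ for all $j$. So $\omega_\ell$ lies in the disk, and every $g_{v_j}$ vanishes there. Also $\omega_\ell\in I_\ell$, so all other $g_u$ vanish there. Hence $h(\omega_\ell)=0$, which proves (ii).

\emph{Near-minimizers.} Let $h(\omega)<\delta^d$, and suppose $\omega\in I_{v_j}$ with $j<d$. From $\delta^jg_{v_j}(\omega)<\delta^d$ we get $|z_{v_j}|<6$. Also $\varphi_{v_{j+1}}(\omega)<\delta^d\le1/(64Y^2)$, so (b) gives $|x_{v_j}-y_{j+1}/Y|<1/(4Y)$. Thus $\omega\in I_{v_{j+1}}$. Induction from the root gives $\omega\in I_\ell$, which proves (iii).
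\end{proof}

\end{document}
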